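# The Price of Depth in Implicit Sparse Regularization: Sharp Iteration Bounds for Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nguyen, Hegde and Wong showed that early-stopped gradient descent on a diagonal linear network of depth $N\ge3$ recovers a sparse signal. To keep the off-support entries below $\delta$, their theorem uses order $\delta^{-8(N-1)/N}$ iterations. We determine how far this count can be reduced when the initialization scale and every step size are chosen with full knowledge of the problem. If the iterates stay bounded, the optimal exponent of $1/\delta$ is $(N-2)/N$, and a constant step size attains it. If only the training loss stays bounded, the optimal exponent on orthogonal designs is $(N-2)(2N-1)/(2N^2)$, and a recursive schedule attains it. Both are endpoints of sharp trade-offs between running time and overshoot. The lower bounds hold for orthogonal designs, small noise and a fixed condition number, where depth two needs only logarithmically many iterations.

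## 1 Introduction

**Motivation.** Gradient descent on the unpenalized square loss, with $w=u^N-v^N$ and early stopping, is a minimax optimal method for sparse regression. This was proved for $N=2$ in [2, 3] and for $N\ge3$ by Li et al. [1]. The latter argue that depth helps, because it permits a larger initialization and widens the window of good stopping times. Their window, however, opens only after polynomially many iterations. At depth two, logarithmically many suffice when the nonzero entries have comparable sizes [2].

For small steps some delay is expected. Gradient flow started at scale $\alpha$ takes time of order $\alpha^{-(N-2)}$ to leave the origin [4, 5], and Shamir [6] proved related lower bounds for scalar networks with a fixed step. For $N\ge3$, the limit of the flow differs from the $\ell_1$ minimizer by order $\alpha^N$ [7, 8]. Together these facts suggest the exponent $(N-2)/N$.

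They do not constrain other step sizes, and well-chosen long steps can accelerate gradient descent [9, 10, 11]. Work on large steps in diagonal networks has mainly studied which solution is selected [12, 13], while [14] speeds up deep networks by changing the descent direction. We know of no lower bound for this model that covers arbitrary data-dependent schedules.

**Contributions.** We prove such a bound and show that its exponents are optimal (Table 1). At depth three, the exponent $16/3$ from [1] can be lowered to $1/3$ with bounded iterates and to $5/18$ with bounded loss, and no further. We also show that, with Gaussian noise, a run that reaches the minimax rate must either take polynomial time or pass through a polynomially inflated error.

*Table 1. Iteration counts at a fixed condition number. The last two rows are sharp up to an arbitrarily small change in the exponent. The upper bound in the last row is for orthogonal designs.*

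| | Depth | Step sizes | Iterations | Bound |
|---|---|---|---|---|
| Vaškevičius et al. [2] | $2$ | constant | $\log(p/\delta)$ | upper |
| Li et al. [1] | $\ge3$ | constant, order $\alpha^N$ | $\delta^{-8(N-1)/N}$ | upper |
| This paper | $\ge3$ | any, bounded iterates | $\delta^{-(N-2)/N}$ | both |
| This paper | $\ge3$ | any, bounded loss | $\delta^{-(N-2)(2N-1)/(2N^2)}$ | both |

**Techniques.** As in [1, 2], we reduce to one-dimensional sequences. We then regard a weight as a function of its target. Until the target is learned, this function is close to a polynomial with nonnegative coefficients, whatever the step sizes are. Convexity and a monotone invariant of these polynomials show that many coordinates are always about to be learned, and a long step makes them overshoot. One exceptional regime is handled by Markov's polynomial inequality, a classical tool for quadratic problems. Our schedules borrow from [9, 10] the idea of recursively interleaving long and short steps.

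## 2 Setup

**Sparse regression.** We observe $y=Xw^\star+\xi$, where $X\in\mathbb R^{n\times p}$ and $w^\star$ has support $S$ of size $k\ge1$. The matrix $\Sigma=X^\top X/n$ has unit diagonal and coherence $\mu=\max_{i\ne j}|\Sigma_{ij}|$. Put $\omega=X^\top\xi/n$. We choose units so that
$$1\le |w_i^\star|\le r\qquad(i\in S).$$

**Gradient descent.** Let $w_t=u_t^N-v_t^N$ and $\mathcal L_t=\|Xw_t-y\|_2^2/n$, with powers taken entrywise. For step sizes $\eta_t\ge0$, write $h_t=2N\eta_t$ and $\rho_t=X^\top(y-Xw_t)/n$. Starting from $u_0=v_0=\alpha\mathbf 1$, the updates are
$$u_{t+1}=u_t+h_t\rho_t\odot u_t^{N-1},\qquad v_{t+1}=v_t-h_t\rho_t\odot v_t^{N-1}.\tag{1}$$
A *run* is any choice of $\alpha>0$, $T$ and $h_0,\dots,h_{T-1}\ge0$. The choice may depend on the data and on $w^\star$.

**Definition 1.** A run is *$\delta$-successful* if $|w_{T,i}-w_i^\star|\le1/2$ for $i\in S$, and $|w_{t,j}|\le\delta$ for all $j\notin S$ and $t\le T$. Its *overshoot* and *loss ratio* are
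$$H=\max\Big\{1,\ \max_{t\le T}\frac{\|w_t\|_\infty}{2r}\Big\},\qquad M=\max_{t\le T}\frac{\mathcal L_t}{\mathcal L_0}.$$

The analysis in [1] controls the off-support entries along the whole path, at level $\delta=\alpha^{N/4}$. It takes $\eta\lesssim\alpha^N$ and $T\gtrsim1/(\eta\alpha^{N-2})$, which gives the entry in Table 1.

**Notation.** Throughout, $N\ge3$ is an integer and
$$m=N-2,\qquad\beta=m/N,\qquad L=\log(1/\delta).$$
Constants in $\lesssim$ and $O(\cdot)$ may depend on $N$, $r$ and other fixed parameters. They never depend on $\delta$, the dimensions or the run. We always take $\delta$ small enough in terms of the fixed parameters.

## 3 Main Results

**Theorem 1.** Fix $N\ge3$, $\nu\in(0,1)$ and $\varepsilon>0$. There are $r$ and $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and every $p>k:=\lceil4r\delta^{-8}\rceil$, there is an instance with $\mu=0$ and $\|\omega\|_\infty=\nu$ on which every $\delta$-successful run satisfies
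$$T\ge\delta^{-\beta+\varepsilon}H^{-1/N}\qquad\text{and}\qquad T\ge\delta^{-\beta(1-\frac1{2N})+\varepsilon}M^{-\frac1{2N}}.\tag{2}$$

Exact line search, backtracking and all other descent rules have $M=1$. The next statement replaces Definition 1 by the usual statistical goal.

**Corollary 1.** Fix $N\ge3$ and $C_0>0$. Let $n=p$, $X=\sqrt n\,I$ and $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. There are signals with $k\asymp p^{9/13}$ and bounded condition number for which the following holds with probability tending to one. Every run with
$$\|w_T-w^\star\|_2^2\le C_0\frac{k\sigma^2\log p}{n}\quad\text{and}\quad\max_{t\le T}\|w_t-w^\star\|_2^2\le p^{1/60}\|w^\star\|_2^2$$
has $T\ge p^{1/60}$.

The exponent $1/60$ is not optimized. On these instances depth two attains the minimax rate in $O(\log p)$ iterations [2, Corollary 2].

Neither inequality in (2) can be improved.

**(a) Constant step size.** The factor $\alpha^N$ in the step size of [1] is unnecessary, and $\alpha^N$ can be of order $\delta$ rather than $\delta^4$.

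**Theorem 2.** Suppose that $k\mu r$, $\|\omega\|_\infty$ and $\bar\delta:=(1+p\mu)\delta$ are at most $1/100$, and that $\delta\le\delta_0(N,r)$. Take
$$\alpha=\tfrac18(\delta/2)^{1/N},\qquad h_t=h_*:=\frac1{4N(2r)^{2-2/N}}.$$
For some $T\lesssim\delta^{-\beta}$ depending only on $N,r,\delta$, the run is $\delta$-successful, $H=1$, the loss never increases, and
$$|w_{T,i}-w_i^\star|\le|\omega_i|+3k\mu\|\omega_S\|_\infty+3\bar\delta\qquad(i\in S).$$

This is the accuracy that [1, Theorem 1] gives for signals above the noise level, under the same form of coherence condition.

**(b) The full trade-off.**

**Theorem 3.** Fix $N,r,\varepsilon$. Suppose that $\mu=0$, $\|\omega\|_\infty\le1/100$ and $\delta\le\delta_0(N,r,\varepsilon)$.

1. For $1\le H_0\le\delta^{-N\beta}$, some $\delta$-successful run has $H\le H_0$ and $T\lesssim L^3\delta^{-\beta}H_0^{-1/N}$.
2. For $2\le M_0\le\delta^{-(2N-1)\beta}$, some $\delta$-successful run has $M\le M_0$ and $T\le\delta^{-\beta(1-\frac1{2N})-\varepsilon}M_0^{-\frac1{2N}}$.

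The first schedule is periodic and independent of the data. The second is adaptive.

**Remark 1.** Sharpness refers to bounds of the form $C(N,r)\delta^{-c}$ that hold in all dimensions. The hard instance has polynomially many nonzero entries, and its condition number grows as $\varepsilon\to0$ but does not depend on $\delta$. We do not claim the same exponents for small $k$. In [1] the off-support level is taken below $1/p$. Such a run is also successful at any larger level, so Theorem 1 with $p=k+1$ bounds its length below by a power of $p$.

## 4 Proof Ingredients

This section is informal. Complete proofs are in the appendix.

### 4.1 A Simplified Analysis

Take $\mu=0$ and consider gradient flow on a coordinate with target $x>0$. While $u$ is small, $z=u^{-m}$ decreases from $A=\alpha^{-m}$ at speed about $mx$. The coordinate is learned when $z$ reaches order one. By the time the signals are learned, a noise coordinate has size of order $\alpha^N$. So we need $A\gtrsim\delta^{-\beta}$, and the steps must add up to order $A$.

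Now spread the signals over an interval. At each moment a fraction of order $1/A$ of them have $u\asymp1$ and a residual of order one. We call these coordinates the *front*. A step of length $h\asymp A/T$ sends them to $w\asymp h^N$. This suggests
$$H\gtrsim(A/T)^N,\qquad M\gtrsim(A/T)^{2N}/A,$$
which is (2).

### 4.2 Proof Sketch

**Ruling out shortcuts.** A general run need not resemble the flow, and it could evade this calculation in three ways.

- It could learn all signals in one step. Log-convexity in the target shows that a noise coordinate then becomes large.
- It could make the front narrower than the spacing between signals. A short run must at some time learn many signals together, so its front is wide at that time. A monotone invariant keeps it wide afterwards.
- It could make $u^N$ and $v^N$ large and nearly equal. If they are very large, the dynamics are almost linear and Markov's inequality applies. A pigeonhole argument over scales handles milder cancellation.

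**Attaining the loss bound.** A long step leaves the front more crowded than the flow would. Before each long step we therefore thin the front with shorter steps of geometrically decreasing lengths. These steps need the same preparation, which leads to a recursion.

## 5 Conclusions and Future Work

On the instances of Theorem 1, no choice of initialization and step sizes with bounded loss makes depth $N\ge3$ as fast as depth two. The exponents in (2) give the exact cost.

For rules that decrease the loss at every step, our results place the optimal exponent between $\beta(1-\frac1{2N})$ and $\beta$, and we leave this gap open. We also do not know whether Theorem 3 extends to correlated designs. Momentum, negative steps and coordinatewise steps lie outside our model.

# Appendix

Appendix A states the lower bound in scalar form. Appendix B gives the one-dimensional lemmas, Appendix C proves the scalar bound, and Appendix D proves the results of Section 3.

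## A The Key Proposition

If $\mu=0$, then (1) decouples and coordinate $i$ has target $w_i^\star+\omega_i$. Fix a run. For any real target $x$, let $u_t(x),v_t(x),w_t(x)$ solve (1) with $\rho_t=x-w_t(x)$.

**Proposition 1.** Fix $N,\nu,\varepsilon$ as in Theorem 1. There is $r$ such that the following holds for all small $\delta$. Let $b_1,\dots,b_k$ be targets, with $k\le\delta^{-10}$, and assume:

- **(D)** every interval $I\subset[1,r]$ with $|I|\ge\delta^8$ contains at least $k|I|/(8r)$ of the $b_i$;
- **(S)** some $x_{\rm sig}\in[1,2]$ has $w_T(x_{\rm sig})\ge1/2$;
- **(Z)** some $x_{\rm off}\ge\nu$ has $w_t(x_{\rm off})\le\delta$ for all $t\le T$.

Put $\bar H=\max\{1,\max_{t,i}|w_t(b_i)|\}$ and $\bar M=\max\{1,\max_t k^{-1}\sum_iw_t(b_i)^2\}$, where $t\le T$. Then
$$T^N\bar H\ge\delta^{-N\beta+\varepsilon},\qquad T^{2N}\bar M\ge\delta^{-(2N-1)\beta+\varepsilon}.$$

## B Multiplicative Updates with Arbitrary Step Sizes

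Write $h[s,t)=\sum_{s\le i<t}h_i$. Put $q_t=h_t\rho_tu_t^m$, so that $u_{t+1}=u_t(1+q_t)$. For $z_t=u_t^{-m}$ we have $z_{t+1}=\Phi(z_t,h_t\rho_t)$, where $\Phi(z,c)=z(1+c/z)^{-m}$. When $q=c/z\ge0$,
$$\partial_z\Phi=\psi(q):=\frac{1+(m+1)q}{(1+q)^{m+1}}\in(0,1],\qquad\partial_c\Phi=-\frac m{(1+q)^{m+1}}\in[-m,0).\tag{3}$$
In particular, a step lowers $z$ by at most $mh_t\rho_t$. The function $\psi$ is decreasing.

### B.1 Comparison with Polynomials

Freezing the residual at $x$ gives
$$P_0=\alpha,\qquad P_{t+1}(x)=P_t(x)+h_txP_t(x)^{N-1},\qquad W_t(x)=P_t(x)^N-P_t(-x)^N.$$

**Lemma 1.** The polynomials $P_t$ and $W_t$ have nonnegative coefficients. On $x\ge0$ they are nondecreasing in $t$, and $W_t\le2P_t^N$. As long as the residuals are nonnegative, $u_t$ and $w_t$ are nondecreasing and $|v_t|\le u_t$.

If $0\le\gamma\le x$ and $w_s(x)\le\gamma$ for all $s<t$, then
$$P_t(x-\gamma)\le u_t(x)\le P_t(x),\qquad W_t(x-\gamma)\le w_t(x)\le W_t(x).$$
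The hypothesis on $w_s(x)$ holds whenever $W_{t-1}(x)\le\gamma$.

*Proof.* Put $g=(u+v)/2$, $d=(u-v)/2$ and $c=h\rho$. One step gives
$$g'=g+\tfrac c2\big[(g+d)^{N-1}-(g-d)^{N-1}\big],\qquad d'=d+\tfrac c2\big[(g+d)^{N-1}+(g-d)^{N-1}\big].$$
Hence $g_t$, $d_t$, $u_t$ and $w_t=(g_t+d_t)^N-(g_t-d_t)^N$ are polynomials in $c_0,\dots,c_{t-1}$ with nonnegative coefficients. Setting $c_{t-1}=0$ gives the previous iterate, and setting $c_s=h_sx$ gives $P_t$ and $W_t$. Under the stated hypothesis, induction gives $c_s\in[h_s(x-\gamma),h_sx]$. All claims follow by monotonicity and induction. ∎

**Lemma 2.** Suppose that $\rho_0,\dots,\rho_t\ge0$.

1. $w_{t+1}-w_t\le2(u_{t+1}^N-u_t^N)$.
2. If $q_t\le2$, then $w_{t+1}-w_t\ge u_{t+1}^N-u_t^N\ge Nh_t\rho_tu_t^{2N-2}$.
3. If $q_t>2$, then $w_{t+1}\ge u_t^Nq_t^{N-1}$.
4. The quantity $\chi_t=\min\{1,w_t/u_t^N\}$ satisfies $\chi_{t+1}\ge\chi_t$.

*Proof.* We have $v_{t+1}=v_t(1-q')$ with $|q'|\le q_t$. Since $|(1-q')^N-1|\le(1+q_t)^N-1$, part 1 follows.

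For odd $N$ we have $v_{t+1}\le v_t$, and for even $N$ we have $q'\in[0,q_t]$. In both cases $v_{t+1}^N\le v_t^N$ if $q_t\le2$, and $v_{t+1}^N\le u_t^N(q_t-1)^N$ otherwise. This gives parts 2 and 3.

For part 4, the ratio $|v_t|/u_t$ is nonincreasing when $N$ is even, and $\max\{v_t,0\}/u_t$ is nonincreasing when $N$ is odd. ∎

**Lemma 3.** If $x\ge1$ and $P_t(x)\le1/2$, then $\rho_s\ge3/4$ and $P_s(x)/2\le u_s(x)\le P_s(x)$ for all $s\le t$.

*Proof.* Lemma 1 gives $u_s\le P_s$ and $w_s\le1/4$. Hence $h_sw_s\le2h_su_s^N\le2(u_{s+1}^2-u_s^2)$ for $s<t$. By (3),
$$z_s-P_s^{-m}\le m\sum_{i<s}h_iw_i\le2mu_s^2=2mu_s^Nz_s\le z_s/2.\qquad∎$$

### B.2 The Shape of the Polynomials

For $x>0$ define
$$\kappa_t(x)=xP_t'(x)/P_t(x),\qquad G_t(x)=(1+m\kappa_t(x))P_t(x)^{-m}.$$

**Lemma 4.**

1. The logarithm of a nonzero polynomial with nonnegative coefficients is convex in $\log x$. In particular, $\kappa_t$ is nondecreasing in $x$.
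2. $G_t(x)$ is nonincreasing in both $t$ and $x$.
3. If $0<x\le x'$, then $W_t(x)/P_t(x)^{N-1}\le2N\,W_t(x')/P_t(x')^{N-1}$.

*Proof.* Part 1 is Hölder's inequality.

For part 2, put $\bar q_t=h_txP_t^m$. Differentiation gives $\kappa_{t+1}=\kappa_t+(1+m\kappa_t)\bar q_t/(1+\bar q_t)$. Therefore
$$G_t(x)=\alpha^{-m}\prod_{s<t}\psi(\bar q_s(x)).$$
Each factor is at most one and is nonincreasing in $x$.

For part 3, evaluate $g,d$ from Lemma 1 at $c_s=h_sx$. Let $D=d$ for odd $N$ and $D=\min\{g,d\}$ for even $N$. Then $2D$ equals $u-v$ or $u-|v|$, respectively. Hence $DP_t^{N-1}\le W_t\le2NDP_t^{N-1}$, and $D$ is nondecreasing in $x$. ∎

### B.3 Short Steps

**Lemma 5.** Let $h=1/(4NK^{2-2/N})$, $0<u,v\le K^{1/N}$ and $|\rho|\le K$. After one step the weights are positive, and
$$u'^N=u^N+\theta_u\rho,\qquad v'^N=v^N-\theta_v\rho.$$
Here $\frac34Nhu^{2N-2}\le\theta_u\le\frac43Nhu^{2N-2}\le\frac13$, and likewise for $\theta_v$.

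*Proof.* The relative change of each weight is at most $1/(4N)$. Apply the mean value theorem to $(1+q)^N$. ∎

## C Proof of Proposition 1

Put $B=\delta^{-5(N-1)}$ and $\gamma=\delta^\beta/8$. Both conclusions hold if $T>\delta^{-\beta}$. They also hold if $\bar H>B$, since then $\bar M\ge B^2/k\ge\delta^{-10m}$. So assume
$$T\le\delta^{-\beta},\qquad\bar H\le B.$$

Fix $a\in(0,1/(10N^2))$, to be chosen at the end in terms of $N$ and $\varepsilon$. Let $J=\lceil8/a\rceil$. Choose $2=R_0<R_1<\dots<R_{J+3}=r$ such that
$$\log\frac{R_j-3}{R_{j-1}}\ge\frac{30N}a\log\frac{2R_{j-1}}\nu.$$
By Lemma 4(1), every nonzero polynomial $F$ with nonnegative coefficients satisfies
$$\frac{F(R_{j-1})}{F(\nu/2)}\le\Big(\frac{F(R_j-3)}{F(R_{j-1})}\Big)^{a/(30N)}.\tag{4}$$

### C.1 Two Consequences of Success

**Lemma 6.** If $1\le t\le T$, $j\ge1$ and $W_{t-1}(R_j-1)\le1/4$, then $W_t(R_{j-1})\le\gamma$.

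*Proof.* Apply Lemma 1 to some $b_i\in[R_j-2,R_j-1]$ and to $x_{\rm off}$. This gives $W_t(R_j-3)\le B$ and $W_t(\nu/2)\le\delta$. If $W_t(R_{j-1})>\gamma\ge\delta$, then (4) gives $W_t(R_{j-1})\le\delta^{1-a}<\gamma$, a contradiction. ∎

**Lemma 7.** Suppose that $s\le T$ and $W_s(2)\le\gamma$, and put $Y=P_s(2)$. Then
$$h[s,T)\gtrsim\min\{Y^{-m},Y^{2-2N}\}.\tag{5}$$
If also $P_s(\nu/2)\ge\delta^aY$, then $Y\lesssim\delta^{1/N-2a}$.

*Proof.* Let $t\in(s,T]$ be the first time with $w_t(x_{\rm sig})\ge1/2$. For this target, Lemma 2(1) gives $u_t^N-u_s^N\ge3/16$. Also $u_s\le Y$ and $z_t\ge z_s-2m\,h[s,T)$. Thus either $2m\,h[s,T)Y^m>1/2$, or $u_t^N-u_s^N\lesssim h[s,T)Y^{2N-2}$. This proves (5).

For $x_{\rm off}$, the residual is always at least $\nu/2$, and $u_t\ge P_s(\nu/2)\ge\delta^aY$ for $t\ge s$. Use Lemma 2(3) if $q_t>2$ for some $t\in[s,T)$, and sum Lemma 2(2) otherwise. This yields
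$$\delta\gtrsim\min\big\{(\delta^aY)^N,\ h[s,T)(\delta^aY)^{2N-2}\big\}\gtrsim\delta^{2Na}\min\{Y^N,1\}.\qquad∎$$

### C.2 A Time at Which the Front Is Wide

Let $f_t=\max\{x\in[0,R_{J+2}]:W_t(x)\le\gamma\}$. This sequence is nonincreasing, with $f_0=R_{J+2}$. By (S) and Lemma 1, $f_T<2$.

Since $8\gamma T\le1$, there is a first time $\tau$ with $f_{\tau-1}-f_\tau\ge8\gamma$, and $f_{\tau-1}\ge R_{J+2}-1$. Put
$$f=f_\tau,\qquad U=P_\tau(f),\qquad V=P_\tau(2).$$
Lemma 6 gives $f\ge R_{J+1}$. Since $f<R_{J+2}$, we have $W_\tau(f)=\gamma$ and $W_\tau(R_{J+2})>\gamma$. Lemma 6 then forces $W_{\tau-1}(r-1)>1/4$, so $P_\tau(r)>1/2$.

Some $b_i$ lies in $[f+2\gamma,f+3\gamma]$, which is below $f_{\tau-1}$. Hence $W_\tau(f+\gamma)\le B$ by Lemma 1. Lemma 4(3) gives $\log(P_\tau(f+\gamma)/U)\lesssim L$, and convexity gives $\kappa_\tau(f)\lesssim L/\gamma$. Also $U^N\ge\gamma/2$. Since $\beta<1$, we conclude that
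$$\kappa_\tau(f)\le\delta^{-1},\qquad G_\tau(f)\lesssim\delta^{-2}.\tag{6}$$

### C.3 The Front Stays Wide

Let $t^*$ be the first $t\ge\tau$ with $P_t(2)>1/2$. By (S), $t^*\le T$. For $\tau\le t<t^*$, choose $x_t\in[2,r]$ with $P_t(x_t)=1/2$, and set
$$I_t=\Big[x_t-\frac1{1+\kappa_t(x_t)},\ x_t\Big]\subset[1,r].$$
On $I_t$ we have $P_t\ge1/(2e)$. Lemma 3 therefore gives $u_t\ge1/(4e)$ and $\rho_t\ge3/4$ there. Moreover,
$$1/|I_t|\le G_t(x_t)\le G_\tau(x_t).\tag{7}$$

We prove by induction that
$$|I_t|\ge\delta^8\quad\text{and}\quad h_t\le C\delta^{-5}\qquad(\tau\le t<t^*).\tag{8}$$
If $x_t\ge f$, then $G_\tau(x_t)\lesssim\delta^{-2}$ by (6). If $x_t<f$, then (3) and the induction hypothesis give
$$P_\tau(x_t)^{-m}\le2^m+mr\,h[\tau,t)\lesssim\delta^{-6},$$
so $G_\tau(x_t)\lesssim\delta^{-7}$. In either case $|I_t|\ge\delta^8$, and $I_t$ contains some $b_i$.

For that target $q_t\gtrsim h_t$. By Lemma 2(3), either $q_t\le2$ or $h_t^{N-1}\lesssim B$. The constants in this last step depend only on $N$, so the induction closes.

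In particular, $V^{-m}\le2^m+2m\,h[\tau,t^*)\lesssim\delta^{-6}$, and so
$$V\ge\delta^7.\tag{9}$$

### C.4 Excluding Very Large Cancelling Weights

**Lemma 8.** $U\le\delta^{-27}V$.

*Proof.* Suppose not. By (9), $\max\{1,V\}\le\delta^{20}U$. Put
$$U_1=\delta^4U\ge\delta^{-16},\qquad\Lambda=2NU_1^{2N-2},\qquad\lambda(x)=2NP_\tau(x)^{2N-2}.$$
Call $b_i\in[2,f]$ a *probe* if $\lambda(b_i)\in[\delta^6\Lambda/B,\Lambda]$. This range lies between $\lambda(2)$ and $\lambda(f)$. By (6), $(\log\lambda)'\le N/\delta$ on $[2,f]$. Hence, by (D), each subinterval $[\lambda_0,(1+\delta^6)\lambda_0]$ of the range contains the value of a probe.

A probe $b$ has $\delta^{-12}\le P_\tau(b)\le U_1$. Lemma 4(3) gives $W_\tau(b)\le2N\gamma\delta^{4(N-1)}\le\delta^8$. By Lemma 1 and (6), both $u_\tau(b)$ and $|v_\tau(b)|$ equal $P_\tau(b)(1+O(\delta^7))$. Also $\rho_\tau\ge1$.

*First implication.* Suppose that $t\le T$ and
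$$h[\tau,t)\le\delta^{-5}B^2/\Lambda.\tag{10}$$
Residuals of probes are $O(B)$. By induction on time, the total relative change of their weights on $[\tau,t]$ is
$$O\big(h[\tau,t)BU_1^m\big)=O(\delta^{-5}B^3U_1^{-N})=O(\delta^{10}).$$
Expanding (1) now gives
$$\rho_{s+1}=\rho_s\big(1-h_s\lambda(b)(1+O(\delta^7))\big)\qquad(\tau\le s<t).\tag{11}$$

Let $\Pi(\lambda)=\prod_{\tau\le s<t}(1-h_s\lambda)$, a polynomial of degree at most $1/\delta$. Suppose $\lambda(b)$ is at distance at least $\delta^5\Lambda$ from every root. Then each factor in (11) agrees with the corresponding factor of $\Pi$ up to relative error $O(\delta^2)$. Thus $|\Pi(\lambda(b))|\le2|\rho_t/\rho_\tau|\lesssim B$.

Every subinterval of $[0,\Lambda]$ of length $\delta^3\Lambda$ contains such a probe value. Indeed, removing $[0,\delta^5\Lambda]$ and the neighborhoods of the roots leaves a piece of length at least $\delta^4\Lambda/4$.

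Markov's inequality [15] states that a real polynomial of degree $d$ satisfies $\|\Pi'\|\le2d^2\|\Pi\|/\Lambda$ in the supremum norm on $[0,\Lambda]$. It follows that $\|\Pi\|\le O(B)+2\delta\|\Pi\|$, and so $\|\Pi\|\lesssim B$. A second application gives
$$h[\tau,t)=|\Pi'(0)|\le\delta^{-3}B/\Lambda.\tag{12}$$

*Second implication.* Suppose that (12) holds for some $t<T$. Take a probe with $\lambda(b)\asymp\delta^4\Lambda/B$. By (11), its residuals are at least $1/2$ through time $t$. Since $u_t^N>B$, Lemma 2(3) forces $q_t\le2$. Lemma 2(2) then gives $h_t\lambda(b)\lesssim B$. Hence (10) holds at $t+1$.

The two implications prove (12) at $t=T$ by induction. Comparing with (5) at $s=\tau$ gives
$$\max\{1,V\}\gtrsim(\delta^3/B)^{1/(2N-2)}U_1\ge\delta^{29/4}U.$$
This contradicts $\max\{1,V\}\le\delta^{20}U$. ∎

### C.5 Finding a Long Step

Lemma 8 and (4) give $P_\tau(R_J)\le\delta^{-a}P_\tau(\nu/2)$. By Lemma 7, $P_\tau(R_J)\lesssim\delta^{1/N-3a}$, which is below $1/2$.

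For $1\le j\le J$, let $\sigma_j$ be the first time with $P_t(R_j)>1/2$, and put $V_j=P_{\sigma_j}(2)$. Then $\tau<\sigma_J\le\dots\le\sigma_1\le t^*$. By (8), $P_{\sigma_j}(R_j)\lesssim\delta^{-5}$. Combining this with (9) and (4) gives
$$P_{\sigma_j}(R_{j-1})\le\delta^{-a}P_{\sigma_j}(\nu/2).\tag{13}$$
Lemma 6 gives $W_{\sigma_j}(2)\le\gamma$. So, by Lemma 7,
$$\delta^7\le V_j\lesssim\delta^{1/N-2a}.$$
Since $J-1\ge7/a$, some $j\ge2$ satisfies $V_{j-1}\le\delta^{-a}V_j$. Fix this $j$ and write
$$\sigma'=\sigma_j,\qquad\sigma=\sigma_{j-1},\qquad R=R_{j-1},\qquad Z=V_j^{-m}\gtrsim\delta^{-\beta+2ma}.$$

Between $\sigma'$ and $\sigma$, the value $P_s(2)$ grows by a factor of at most $\delta^{-a}$. Meanwhile $P_s(R)$ grows from at most $\delta^{-a}V_j$ to more than $1/2$. The recursion for $P_s$ and (3) therefore give
$$h_s\le\delta^{-a}Z\quad(\sigma'\le s<\sigma),\qquad h[\sigma',\sigma)\gtrsim\delta^{ma}Z.\tag{14}$$
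Similarly, $2m\,h[\sigma,t^*)\ge V_{j-1}^{-m}-2^m\gtrsim\delta^{ma}Z$. We can thus fix $t\in[\sigma,t^*)$ with
$$h_t\gtrsim\delta^{ma}Z/T.\tag{15}$$

### C.6 The Long Step Overshoots

Let $b\in I_t$. Since $t\ge\sigma$, we have $b\in[1,R]$. Lemma 3 and (13) give
$$\delta^aV_j/2\le u_{\sigma'}(b)\le\delta^{-a}V_j.$$
We claim that $\chi_\sigma(b)\gtrsim\delta^{2ma}$. Let $s\in[\sigma',\sigma)$ be the first time with $u_{s+1}\ge2u_{\sigma'}$, or let $s=\sigma-1$ if there is none. All earlier steps in this range have $q\le1$.

- If $q_s\le2$, Lemma 2(2) gives $w_{s+1}\ge u_{s+1}^N-u_{\sigma'}^N$. By (14), $u_{s+1}/u_{\sigma'}\ge\min\{2,\,1+\frac34u_{\sigma'}^mh[\sigma',\sigma)\}\ge1+c\delta^{2ma}$ for a constant $c>0$.
- If $q_s>2$, then $q_s\lesssim\delta^{-(m+1)a}$ by (14). Lemma 2(3) gives $\chi_{s+1}\gtrsim1/q_s$.

In both cases $\chi_{s+1}\gtrsim\delta^{2ma}$. Lemma 2(4) carries this bound to time $\sigma$ and on to time $t+1$. Hence
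$$w_{t+1}(b)\gtrsim\delta^{2ma}u_{t+1}(b)^N\gtrsim\delta^{2ma}h_t^N\qquad(b\in I_t).$$

By (13) and convexity, $\kappa_{\sigma'}(2)\lesssim L$. Then (7) and Lemma 4(2) give $1/|I_t|\le G_{\sigma'}(2)\lesssim LZ$. Using (D), (8) and (15), we obtain
$$\bar H\gtrsim\delta^{C_Na}(Z/T)^N,\qquad\bar M\gtrsim\delta^{C_Na}\frac{(Z/T)^{2N}}{LZ},$$
where $C_N$ depends only on $N$. Insert $Z\gtrsim\delta^{-\beta+2ma}$ and take $a$ small enough. This proves Proposition 1. ∎

## D Proofs of the Results in Section 3

### D.1 Proof of Theorem 1

Take $n=p$ and $X=\sqrt n\,I$. Let $w_1^\star,\dots,w_k^\star$ be equally spaced from $1$ to $r$, and let $\xi=\sqrt n\,\nu e_p$. The targets $b_i=w_i^\star$ satisfy (D), and success implies (S) and (Z).

Clearly $\bar H\lesssim H$. Also $\mathcal L_0\le kr^2+1$ and $\|w_t\|_2^2\le2\mathcal L_t+2\mathcal L_0$, so $\bar M\lesssim M$. Taking roots in Proposition 1 gives (2). ∎

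### D.2 Proof of Corollary 1

Multiplying $y,\alpha,h_t$ by $c,c^{1/N},c^{2/N-2}$ multiplies $w_t$ by $c$. We may therefore assume that $\sigma^2\log p/n=s^2$, where $s=\min\{1/10,\,1/(2\sqrt{C_0})\}$.

Take $r$ from Proposition 1 with $\nu=s/10$ and $\varepsilon=1/10$. Put $\delta=p^{-1/13}$ and $k=2\lceil\delta^{-9}\rceil$. Let half of the nonzero entries equal $3/2$, and space the others equally over $[1/2,r+1]$. Set $b_i=w_i^\star+\omega_i$ for $i\in S$. The following events have probability tending to one.

- $\|\omega\|_\infty\le2s$.
- At least $p^{0.99}$ indices outside $S$ have $\omega_j\ge\nu$. Each does so independently with probability $p^{-1/200-o(1)}$.
- Condition (D) holds. The densities of the equally spaced targets sum to $(1+o(1))k/(2r+1)$, uniformly on $[1,r]$. Partition $[1,r]$ into cells with lengths in $[\delta^8/8,\delta^8/4]$. Each expected count is $\gtrsim1/\delta$. By Chernoff's bound and a union bound, every cell $I$ contains at least $k|I|/(4r)$ targets, which implies (D).

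On these events, suppose that a run as in the corollary has $T<p^{1/60}$. Its final squared error is at most $k/4$, so one of the entries equal to $3/2$ gives (S). The number of indices outside $S$ with $|w_{t,j}|>\delta$ at some time is $O(Tp^{1/60}k\delta^{-2})=o(p^{0.99})$. This gives (Z). Finally, $\bar M\lesssim p^{1/60}$.

For large $p$, Proposition 1 would now require
$$\frac{2N+1}{60}\ge\frac{(2N-1)\beta-1/10}{13}.$$
This is false, because $(2N-1)\beta/(2N+1)\ge5/21$ and $2N+1\ge7$. ∎

### D.3 Proof of Theorem 2

Changing the sign of a column exchanges $u_i$ and $v_i$, so assume $w^\star\ge0$. Put $A=\alpha^{-m}\asymp\delta^{-\beta}$. Call every weight other than the $u_i$ with $i\in S$ *idle*. Take $T=T_1+\lceil CL\rceil$, where $T_1=\lceil10A/(mh_*)\rceil$ and $C$ is large.

**Invariants.** We show by induction that idle weights lie in $(0,8\alpha]$, and that $u_i>0$ and $u_i^N\le w_i^\star+1/25$ on $S$. Define $\Delta_i=u_i^N-w_i^\star$ on $S$ and $\Delta_i=0$ elsewhere. Under the invariants,
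$$\rho_i=-\Delta_i+d_i,\qquad|d_i|\le k\mu\|\Delta\|_\infty+|\omega_i|+\bar\delta\le1/25.\tag{16}$$
By Lemma 5 with $K=2r$, each step moves $u_i^N$ part of the way to $w_i^\star+d_i$. This preserves the bounds on $u_i$.

By (3) and (16), the $(-m)$th power of an idle weight falls by at most $2mh_*/25$ per step. Up to time $T$ it therefore remains at least $(1/5-o(1))A\ge A/8$. This closes the induction. It also gives $H=1$ and $|w_{t,j}|\le\delta$ outside $S$.

**Growth.** While $u_i^N<3/4$, we have $\rho_i\ge1/5$. By (3), $u_i^{-m}$ then falls by at least $mh_*/10$ per step. So $u_i^N\ge3/4$ for all $i\in S$ by time $T_1$, and this persists.

**Accuracy.** From then on, $\Delta_i'=(1-\theta_i)\Delta_i+\theta_id_i$ with $1\lesssim\theta_i\le1/3$. Put $E=\|\omega_S\|_\infty+\bar\delta$. By (16), $(\|\Delta\|_\infty-2E)_+$ contracts geometrically. Thus $\|\Delta\|_\infty\le3E$ after $O(L)$ steps.

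Afterwards $(|\Delta_i|-|\omega_i|-3k\mu E-\bar\delta)_+$ contracts geometrically, and it is at most $\delta$ after $O(L)$ further steps. Adding $v_i^N\le\delta/2$ gives the stated error bound.

**Descent.** By Lemma 5, $w'-w=\Theta\rho$ for a diagonal matrix $\Theta$. Its entries lie in $[0,2/3]$, and those outside $S$ are at most $\delta$. The absolute row sums of $\Sigma\Theta$ are at most $2/3+k\mu+p\mu\delta<2$. Hence $\|\Theta^{1/2}\Sigma\Theta^{1/2}\|\le2$, and
$$\mathcal L'-\mathcal L=-2\rho^\top\Theta\rho+\rho^\top\Theta\Sigma\Theta\rho\le0.\qquad∎$$

### D.4 Proof of Theorem 3

Keep $\alpha$, $A$ and the sign convention of D.3. The targets $b_i=w_i^\star+\omega_i$ lie in $[0.99,r+0.01]$ on $S$ and in $[-0.01,0.01]$ elsewhere. Also $\mathcal L_t-\mathcal L_0=\sum_i(\rho_{t,i}^2-b_i^2)$ and $\mathcal L_0\ge k/2$.

For $L^2\le\ell\le A/L^2$, a *cycle of length $\ell$* is one step $h=\ell$ followed by $\lceil CL\rceil$ short steps, with $C$ large. Short step $j=0,1,\dots$ is that of Lemma 5 with $K=\max\{2r,0.98^j\delta^{-N}\}$. A *slow cycle* replaces the long step by $\lceil\ell/h_*\rceil$ steps of size $h_*$.

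Between cycles, call $i\in S$ *settled* if $|\rho_i|\le\delta^2$ and *waiting* if $\rho_i>\delta^2$.

**Lemma 9.** Consider a sequence of cycles of either kind with total length at most $11A/m$. Idle weights stay in $(0,8\alpha]$. Between cycles every $i\in S$ is settled or waiting, and settled coordinates remain settled. A coordinate that is waiting before and after a cycle of length $\ell$ satisfies $1/(2r)\le z\le A$ and
$$z-O(\ell)\le z'\le z-\tfrac m{10}\min\{\ell,z/N\}.\tag{17}$$
During the cycle, $\|w\|_\infty\lesssim\ell^N$ and
$$\mathcal L-\mathcal L_0\lesssim\ell^{2N}\sum_{i\text{ waiting},\ z_i\le\ell/2}z_i^{-1},\tag{18}$$
where the sum is evaluated at the start of the cycle. During a slow cycle, $\mathcal L\le\mathcal L_0$.

*Proof.* We argue by induction along the run.

*Short steps.* After the long step, $u_i\lesssim\ell$, so $u_i^N\le\delta^{-N}$. A short step moves $u_i^N$ toward $b_i+v_i^N\le0.51K$. If $3K/4\le u_i^N\le K$, then $\theta_u\ge1/10$, and the new value is at most $0.98K$. If $u_i^N<3K/4$, it remains so. Thus Lemma 5 applies throughout, and each short step multiplies each residual by a number in $[1/3,1]$.

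*Signal coordinates.* If $u_i^N\ge3/4$ after the long step, this persists. Once $K=2r$, the residual contracts geometrically, so the coordinate ends the cycle settled. This covers coordinates that were already settled, for which the long step has $|q|\lesssim A\delta^2=o(1)$.

Otherwise, $\rho_i\ge1/5$ in the long step, and the residual stays positive throughout the cycle. Then (3) gives (17). The same reasoning applies to a slow cycle, using the growth estimate of D.3.

*Idle weights.* A long step changes an idle weight by a relative amount $O(\ell/A)=o(1)$, so it stays positive. Outside $S$, that step multiplies the residual by $1-\theta$ with $0\le\theta\lesssim\ell\alpha^{2N-2}=o(1)$. Hence $|\rho_j|\le|b_j|\le0.01$ there. The $(-m)$th powers of these weights fall by at most $(0.11+o(1))A$ in total.

On $S$, the weight $v_i$ grows only when $\rho_i<0$, and every such step has $h|\rho_i|\le1$. There are $O(A/L^2)$ cycles. Each lowers $v_i^{-m}$ by $O(L)$, since a negative residual has size at most $\delta^2$ during the first part of a slow cycle. The total is $o(A)$, which proves the bound on idle weights.

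*Loss.* We have $\rho_i^2\le b_i^2$ unless a waiting coordinate is sent above $2b_i$ by the long step. In that case $q\gtrsim1$, so its new value satisfies
$$1\lesssim w_i'\lesssim\ell^Nz_i^{-N(m+1)/m}.$$
It follows that $z_i\le\ell/2$ and $\rho_i'^2\lesssim\ell^{2N}/z_i$. Summing gives (18). A slow cycle has no such step. ∎

By (17), $10A/(m\ell)+O(L)$ cycles of length $\ell$ settle all coordinates, even if other cycles are interleaved. Their total length is $(10/m+o(1))A$. The run is then $\delta$-successful.

**Proof of part 1.** Take $\ell=\min\{cH_0^{1/N},A/L^2\}$ with $c>0$ small. If $\ell<L^2$, use Theorem 2. Otherwise repeat the cycle of length $\ell$. This gives $H\le H_0$ and $T\lesssim LA/\ell\lesssim L^3\delta^{-\beta}H_0^{-1/N}$. ∎

For part 2, fix a small $a>0$ and put $F=\delta^{-a}$ and $Q=L^{3/a}$. Let $\pi(\ell)$ be the current number of waiting coordinates with $z\le\ell$. Define $\mathrm{Jump}(\ell)$ as follows.

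1. If $\ell\le F^2$, run a slow cycle of length $\ell$ and return.
2. Otherwise set $\ell_{-1}=\ell$ and $\pi_{-1}=\pi(\ell)$. Let $\ell_j=\ell/(FQ^j)$ for $0\le j\le D$, where $D$ is the last index with $\ell_D\ge L^2$.
3. In stage $j=0,\dots,D$, call $\mathrm{Jump}(\ell_j)$ until $\pi(\ell_j)\le L^3\pi_{j-1}/Q$. Record this count as $\pi_j$.
4. Run a cycle of length $\ell$.

**Lemma 10.** As long as Lemma 9 applies, $\mathrm{Jump}(\ell)$ has total length at most $(1+1/L)\ell$ and uses at most $F^3$ iterations. It keeps the loss at most $\mathcal L_0+F^3\ell^{2N-1}\pi(\ell)$, where $\pi(\ell)$ is evaluated at the start.

*Proof.* We prove the length and loss bounds by induction on the recursion. The base case is Lemma 9.

Consider up to $\lceil Q/L\rceil$ calls in stage $j$. By (17), they lower a waiting $z$ by $O(Q\ell_j/L)=o(\ell_{j-1})$. So any coordinate counted by $\pi(\ell_j)$ before one of these calls was counted by $\pi_{j-1}$. Each such call settles it or multiplies its $z$ by at most $1-m/(10N)$. It is therefore counted $O(L)$ times.

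If the stage made all $\lceil Q/L\rceil$ calls, averaging would give $\pi(\ell_j)\lesssim L^2\pi_{j-1}/Q$ before one of them, and the stage would have stopped. So it makes at most $Q/L$ calls. Summing over stages gives the length bound. Every nested call has $\pi(\ell_j)\le\pi_{-1}$, so it obeys the loss bound.

For $j\ge-1$, the stages after $j$ lower a waiting $z$ by at most $\ell_j/2$. Hence $\pi(\ell_j/2)\le\pi_j$ just before the final cycle. Since $\pi_j\le(L^3/Q)^{j+1}\pi_{-1}$,
$$\sum_{i\text{ waiting},\ z_i\le\ell/2}z_i^{-1}\lesssim\pi_D+\sum_{j=0}^D\frac{\pi_{j-1}}{\ell_j}\lesssim L^{3D+5}F\,\frac{\pi_{-1}}\ell.$$
Here $L^{3D}=Q^{aD}\le\ell^a\le F$. The loss bound follows from (18).

Finally, the recursion has depth at most $1/a$, and each call has at most $Q$ children. It runs $O(Q^{1/a})$ cycles of $O(F^2)$ iterations each, which is at most $F^3$ in total. ∎

**Proof of part 2.** Let $\ell^*$ be the largest power of two with $(\ell^*)^{2N}\le M_0A/F^4$. Then $\ell^*\le A/L^2$. If $\ell^*\le F^2$, Theorem 2 already gives $T\lesssim F^2A/\ell^*$.

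Otherwise proceed in rounds until all coordinates are settled. In each round call $\mathrm{Jump}(\ell)$, where $\ell\le\ell^*$ is the largest power of two such that
$$\ell\le F^2\qquad\text{or}\qquad F^3\ell^{2N-1}\pi(\ell)\le M_0k/4.$$
The loss stays at most $\mathcal L_0+M_0k/4\le M_0\mathcal L_0$.

In a round with $\ell<\ell^*$, maximality gives
$$\pi(2\ell)>\frac{M_0k}{4F^3(\ell^*)^{2N-1}}.$$
By (17), each of these coordinates settles or has its $z$ reduced by a constant factor. This happens $O(L)$ times per coordinate. The number of such rounds is therefore
$$O\big(LF^3(\ell^*)^{2N-1}/M_0\big)=O\big(LA/(F\ell^*)\big),$$
and their total length is $o(A)$.

There are at most $10A/(m\ell^*)+O(L)$ rounds with $\ell=\ell^*$. These counts hold on every initial segment of the run, so the total length never exceeds $(10/m+o(1))A$. Thus Lemma 9 applies throughout.

In both cases,
$$T\lesssim F^3A/\ell^*\lesssim F^4A^{1-\frac1{2N}}M_0^{-\frac1{2N}}.$$
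Taking $a<\varepsilon/5$ completes the proof. ∎
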